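\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{A Short Proof of the RIC Bound for Exact Recovery via Weighted $\ell_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Xiu, Wang and Kong showed that weighted $\ell_1$ minimization recovers every $k$-sparse signal when the RIC (restricted isometry constant) of the measurement matrix $\Phi$ satisfies
$$\delta_{ak}<\sqrt{\frac{a-1}{a-1+\gamma^2}}$$
for some $a>1$, with a weight $0<\gamma\leq1$ selected from the null space of $\Phi$. The case $\gamma=1$ is the bound of Cai and Zhang. The known proofs express the tail of a null vector as a convex combination of sparse vectors, and then use a quadratic identity with a tuned parameter. In this paper we give a proof that needs none of these tools. We apply $I-\Phi^{\top}\Phi$ to the head of the null vector, select the largest entries of the image, and use the restricted isometry property once, on one index set. The Cauchy--Schwarz inequality then gives the bound for all $a>1$, with no loss in the constant.
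\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing, which began with the work of Donoho \cite{D}, Cand\`es, Romberg and Tao \cite{CRT} and Cand\`es and Tao \cite{CT}, studies how a sparse signal can be reconstructed from few linear measurements; see the monograph \cite{FR}. Given $\Phi\in\mathbb{R}^{m\times n}$ with $m<n$ and $b\in\mathbb{R}^m$, the sparsest signal that fits the data solves the \emph{$\ell_0$ minimization}
\begin{equation}\label{l0}
\min~\|x\|_0,\quad\text{s.t. }\Phi x=b,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. As (\ref{l0}) is hard in general, one turns to convex models such as the \emph{weighted $\ell_1$ minimization} \cite{CWB,FMSY,KXAH}
\begin{equation}\label{lw}
\min~\|\omega\circ x\|_1,\quad\text{s.t. }\Phi x=b.
\end{equation}
Here $\|\omega\circ x\|_1=\sum_i\omega_i|x_i|$ with $0<\omega_i\leq1$. Taking every $\omega_i=1$ gives the ordinary $\ell_1$ minimization.

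Conditions under which the two models agree are often stated through the \emph{Restricted Isometry Property} (RIP) of \cite{CT}.

\begin{Definition}[RIP]
For an integer $1\leq p\leq n$, the restricted isometry constant $\delta_p$ is the least $\delta\geq0$ with
\begin{equation}\label{rip}
\big|\,\|x\|_2^2-\|\Phi x\|_2^2\,\big|\leq\delta\|x\|_2^2
\end{equation}
whenever $\|x\|_0\leq p$. As in \cite{CZ}, $\delta_p$ means $\delta_{\lceil p\rceil}$ when $p$ is not an integer.
\end{Definition}

For $\ell_1$ minimization, sufficient conditions for recovering all $k$-sparse signals include $\delta_{2k}<\sqrt2-1$ \cite{C} and $\delta_{2k}<4/\sqrt{41}$ \cite{AS}. Cai and Zhang \cite{CZ} obtained $\delta_{ak}<\sqrt{(a-1)/a}$, which is sharp for $a\geq4/3$. Zhou, Xiu, Wang and Kong \cite[Theorem III.4]{ZXWK} extended this to the bound $\sqrt{(a-1)/(a-1+\gamma^2)}$ for model (\ref{lw}), with weights $\gamma$ and $1$ placed according to the null space of $\Phi$. Their theorem is the subject of this paper.

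The proof in \cite{ZXWK} follows that in \cite{CZ}. After splitting a null vector at a threshold, it takes three steps. First, the small entries are written as a convex combination of sparse vectors, by a lemma on polytopes that is proved by induction on the support size (see also Xu and Xu \cite{XX}). Second, a quadratic identity relates two families of auxiliary vectors built from that combination, and the RIP is applied to each of their members. Third, a free parameter is tuned to reach a contradiction. All the proofs of such bounds that we know rest on this decomposition, including those for prior support information \cite{CL}, for the robust null space property \cite{RV} and, recently, for the LASSO \cite{Z}.

This paper makes two contributions:
\begin{itemize}
\item We prove the theorem of \cite{ZXWK}, and with it the exact recovery bound of \cite{CZ} for sparse vectors, without those three steps. We keep the threshold of \cite{CZ}. After it, the key estimate takes two displayed formulas, (\ref{top}) and (\ref{chain}). No result beyond basic linear algebra is assumed.
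\item We make explicit the condition on $\gamma$ under which the theorem is proved in \cite{ZXWK}, and show by an example that it cannot be omitted.
\end{itemize}

Section II recalls the null space condition for model (\ref{lw}). Section III states the key estimate and the theorem, and relates the method to earlier ideas. Section IV concludes, and the proofs are collected in the last section.

\section{Weighted Null Space Property}

Fix $1\leq k<n$, and let $\mathcal{C}_n^k$ be the family of $k$-element subsets of $\{1,\dots,n\}$. For an index set $S$, we write $S^C$ for its complement and $h_S$ for the vector obtained from $h$ by setting the entries outside $S$ to zero. Put
$$\mathcal{N}_1=\{h\in\mathbb{R}^n~|~\Phi h=0,~\|h\|_1=1\}.$$
This set is compact, and it is nonempty because $m<n$.

\begin{Definition}[WNSP \cite{KXAH,ZXWK}]
We say that $\Phi$ has the \emph{weighted null space property} of order $k$ for the weight $\omega$ if
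\begin{equation}\label{wnsp}
\|\omega\circ h_S\|_1<\|\omega\circ h_{S^C}\|_1,\quad\forall~S\in\mathcal{C}_n^k,~h\in\mathcal{N}_1.
\end{equation}
\end{Definition}

By scaling, (\ref{wnsp}) then holds for every nonzero null vector. The following consequence is standard; its proof is included for completeness.

\begin{Lemma}\label{lem:rec}
If $(\ref{wnsp})$ holds, then any $k$-sparse $\hat x$ with $\Phi\hat x=b$ is the unique solution of both $(\ref{lw})$ and $(\ref{l0})$.
\end{Lemma}

\section{Restricted Isometry Property}

The RIP enters only through the next estimate, which involves no weights.

\begin{Lemma}\label{lem:key}
Let $s$ be an integer with $1\leq s\leq n-k$, and suppose $\delta:=\delta_{k+s}<1$. If $\Phi h=0$ and $T\in\mathcal{C}_n^k$, then
\begin{equation}\label{key}
s(1-\delta^2)\|h_T\|_2^2\leq\delta^2\|h_{T^C}\|_1^2.
\end{equation}
\end{Lemma}

We now describe the weight of \cite{ZXWK}. Choose a pair $(T_0,\widehat h)$ that attains
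\begin{equation}\label{t0}
M:=\max_{T\in\mathcal{C}_n^k,\,h\in\mathcal{N}_1}\|h_T\|_1>0,
\end{equation}
and for $0<\gamma\leq1$ set
\begin{equation}\label{w}
\omega_i=\begin{cases}\gamma,&i\in T_0,\\ 1,&i\in T_0^C.\end{cases}
\end{equation}
The number $\gamma$ is selected in \cite[Lemma III.2, eq.~(12)]{ZXWK} so that $(T_0,\widehat h)$ remains a maximizer after weighting, that is,
\begin{equation}\label{adm}
\|\omega\circ h_S\|_1\leq\gamma M,\quad\forall~S\in\mathcal{C}_n^k,~h\in\mathcal{N}_1.
\end{equation}
Such values always exist. Indeed, let $M'$ be the maximum in (\ref{t0}) over $T\neq T_0$. The left side of (\ref{adm}) is at most $\gamma M$ if $S=T_0$, and at most $M'$ otherwise. Hence every $\gamma\in(0,1]$ with $\gamma\geq M'/M$ qualifies. This always includes $\gamma=1$, and it includes values below $1$ when $T_0$ is unique.

\begin{Theorem}[Zhou, Xiu, Wang and Kong]\label{thm:main}
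Let $\gamma$ and $\omega$ satisfy $(\ref{t0})$--$(\ref{adm})$, and suppose that
\begin{equation}\label{bound}
\delta_{ak}<\sqrt{\frac{a-1}{a-1+\gamma^2}}
\end{equation}
for some $a>1$. Then $\Phi$ has the WNSP of order $k$, and any $k$-sparse $\hat x$ with $\Phi\hat x=b$ is the unique solution of both $(\ref{lw})$ and $(\ref{l0})$. In particular, a $k$-sparse minimizer of $(\ref{lw})$ solves $(\ref{l0})$.
\end{Theorem}

Here $ak\leq n$ is understood. This is no restriction, since $\delta_n\geq1$.

\begin{Remark}
Condition (\ref{adm}) is not repeated in the statement of \cite[Theorem III.4]{ZXWK}, but the proof there uses it, through \cite[Lemma III.3]{ZXWK}. For $a\geq2$, the last assertion of Theorem \ref{thm:main} holds without it: (\ref{bound}) gives $\delta_{2k}<1$, so $\Phi x=b$ has at most one $k$-sparse solution. For general $a>1$ the condition cannot be omitted, as we now show.
\end{Remark}

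\begin{Example}
Let $g=(2,2,2,1,1)^{\top}$, and let the rows of $\Phi\in\mathbb{R}^{4\times5}$ be an orthonormal basis of $g^{\perp}$. Take $k=3$, $a=4/3$ and $\gamma=1/5$. Then $T_0=\{1,2,3\}$, and (\ref{adm}) fails for $S=\{3,4,5\}$. From $\|\Phi x\|_2^2=\|x\|_2^2-\langle g,x\rangle^2/14$ we get
$$\delta_4=13/14<\sqrt{25/28},$$
which is (\ref{bound}). For $\hat x=(2,2,2,0,0)^{\top}$ and $b=\Phi\hat x$, the feasible points are $\hat x-tg$ with $t\in\mathbb{R}$, and their weighted norm is $\frac65|1-t|+2|t|$. So the $3$-sparse vector $\hat x$ is the unique minimizer of (\ref{lw}). It does not solve (\ref{l0}), because $\hat x-g$ is $2$-sparse.\qed
\end{Example}

We close the section with the sources of the ideas behind Lemma \ref{lem:key}.

\begin{Remark}
i) The constant in (\ref{key}) is not new. The factor $\delta/\sqrt{1-\delta^2}$ occurs in \cite{AS}, and $\delta/\sqrt{(1-\delta^2)(a-1)}$ is the head--tail constant used in \cite{Z} for $a\geq4/3$.

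ii) Enlarging the head by the entries above a threshold is taken from \cite{CZ}. The operator $I-\Phi^{\top}\Phi$ is familiar from the analysis of hard thresholding \cite[Ch.~6]{FR}, and bounding the largest correlations off a support by the RIP goes back to \cite{CT}.

iii) Inequality (\ref{top}) is a finite form of the classical bathtub principle \cite[Theorem 1.14]{LL}, and it is the dual counterpart of the polytope lemma of \cite{CZ,XX}. Our observation is that only one linear functional of the tail has to be bounded, so the tail never has to be decomposed. If that functional is $(I-\Phi^{\top}\Phi)h_A$, where $h_A$ is the enlarged head, then head and tail are controlled by the same norm bound, and no parameter is left to tune.
\end{Remark}

\section{Conclusion}

We have derived the bound of \cite{ZXWK} on $\delta_{ak}$, for every $a>1$, from the spectral norm of a single principal submatrix of $I-\Phi^{\top}\Phi$. The weights play no role until the last line of the argument. Setting $\gamma=1$ gives an equally short proof of the Cai--Zhang condition for $\ell_1$ minimization, including $\delta_{2k}<1/\sqrt2$.

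\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:rec}}\\
Let $S\in\mathcal{C}_n^k$ contain the support of $\hat x$. For any null vector $h\neq0$, the triangle inequality and (\ref{wnsp}) give
$$\|\omega\circ(\hat x+h)\|_1-\|\omega\circ\hat x\|_1\geq\|\omega\circ h_{S^C}\|_1-\|\omega\circ h_S\|_1>0.$$
So $\hat x$ is the unique solution of (\ref{lw}). The same is true of any feasible $k$-sparse vector, which must therefore equal $\hat x$. Hence $\hat x$ is also the unique solution of (\ref{l0}).\qed

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{lem:key}}\\
Put
$$\alpha=\frac{\|h_{T^C}\|_1}{s},\quad A=T\cup\{i:|h_i|>\alpha\},\quad r=s-|A\setminus T|.$$
Fewer than $s$ entries of $h_{T^C}$ can exceed $\alpha$ in modulus. Thus $1\leq r\leq s$, and
\begin{equation}\label{tail}
\|h_{A^C}\|_\infty\leq\alpha,\qquad\|h_{A^C}\|_1\leq r\alpha.
\end{equation}

Let $z=(I-\Phi^{\top}\Phi)h_A$. Let $B$ consist of $r$ indices in $A^C$ at which $|z_i|$ is largest; there is room for them, as $|A|+r=k+s\leq n$. With $\tau=\min_{i\in B}|z_i|$ we have $|z_i|\leq\tau$ outside $A\cup B$, so (\ref{tail}) yields
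\begin{equation}\label{top}
\langle z,h_{A^C}\rangle\leq\tau\|h_{A^C}\|_1+\sum_{i\in B}(|z_i|-\tau)|h_i|\leq\alpha\|z_B\|_1.
\end{equation}

The principal submatrix of $I-\Phi^{\top}\Phi$ on $A\cup B$ is symmetric of order $k+s$, and by (\ref{rip}) its eigenvalues lie in $[-\delta,\delta]$. Hence $\|z_{A\cup B}\|_2\leq\delta\|h_A\|_2$. Using in turn $\Phi h=0$, (\ref{top}), the Cauchy--Schwarz inequality and this bound, we obtain
\begin{equation}\label{chain}
\begin{aligned}
\|h_A\|_2^2=\langle z,h\rangle&\leq\langle z_A,h_A\rangle+\alpha\|z_B\|_1\\
&\leq\|z_{A\cup B}\|_2\sqrt{\|h_A\|_2^2+r\alpha^2}\\
&\leq\delta\|h_A\|_2\sqrt{\|h_A\|_2^2+s\alpha^2}.
\end{aligned}
\end{equation}
Therefore $(1-\delta^2)\|h_A\|_2^2\leq\delta^2s\alpha^2$, which is also true if $h_A=0$. Since $T\subseteq A$ and $s\alpha=\|h_{T^C}\|_1$, multiplying by $s$ gives (\ref{key}).\qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:main}}\\
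Let $s=\lceil ak\rceil-k\geq(a-1)k$ and $\delta=\delta_{k+s}$. Condition (\ref{bound}) says that $\gamma^2\delta^2<(a-1)(1-\delta^2)$; in particular $\delta<1$. We have $M^2\leq k\|\widehat h_{T_0}\|_2^2$ and $\|\widehat h_{T_0^C}\|_1=1-M$, so Lemma \ref{lem:key} gives
$$\gamma^2\delta^2M^2<s(1-\delta^2)\|\widehat h_{T_0}\|_2^2\leq\delta^2(1-M)^2.$$
Thus $\gamma M<1-M$. For any $h\in\mathcal{N}_1$ and $S\in\mathcal{C}_n^k$, it follows from (\ref{t0})--(\ref{adm}) that
\begin{align*}
\|\omega\circ h\|_1&=1-(1-\gamma)\|h_{T_0}\|_1\\
&\geq1-M+\gamma M>2\gamma M\geq2\|\omega\circ h_S\|_1.
\end{align*}
This is (\ref{wnsp}), and Lemma \ref{lem:rec} gives the remaining assertions.\qed

\begin{thebibliography}{99}

\bibitem{AS} J. Andersson and J.-O. Str\"omberg, On the theorem of uniform recovery of random sampling matrices, arXiv:1206.5986, 2012.

\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 122--132, 2014.

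\bibitem{C} E. J. Cand\`es, The restricted isometry property and its implications for compressed sensing, \emph{C. R. Math. Acad. Sci. Paris}, vol. 346, pp. 589--592, 2008.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information, \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 489--509, 2006.

\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 4203--4215, 2005.

\bibitem{CWB} E. J. Cand\`es, M. B. Wakin and S. P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, \emph{J. Fourier Anal. Appl.}, vol. 14, pp. 877--905, 2008.

\bibitem{CL} W. Chen and Y. Li, Recovery of signals under the high order RIP condition via prior support information, arXiv:1603.03464, 2016.

\bibitem{D} D. L. Donoho, Compressed sensing, \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 1289--1306, 2006.

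\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab and \"O. Y{\i}lmaz, Recovering compressively sampled signals using partial support information, \emph{IEEE Trans. Inf. Theory}, vol. 58, pp. 1122--1134, 2012.

\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, Weighted $\ell_1$ minimization for sparse recovery with prior information, in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., American Mathematical Society, 2001.

\bibitem{RV} S. Ranjan and M. Vidyasagar, Tight performance bounds for compressed sensing with conventional and group sparsity, arXiv:1606.05889, 2016.

\bibitem{XX} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals, arXiv:1305.6021, 2013.

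\bibitem{Z} R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018, 2026.

\bibitem{ZXWK} S. Zhou, N. Xiu, Y. Wang and L. Kong, Exact recovery for sparse signal via weighted $\ell_1$ minimization, arXiv:1312.2358, 2013.

\end{thebibliography}

\end{document}
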